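\documentclass{article}

\usepackage{amssymb}
\usepackage{amsthm}
\usepackage{amsmath}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{appendLemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\pen}{\operatorname{pen}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\wT}{\widehat\Theta}

\title{Minimax Optimality of Sparse Trace Norm Regularization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We consider the joint estimation of $k$ regression functions from a fixed dictionary of $h$ basis functions, by least squares penalized with both the trace norm and the $\ell_1$-norm. The known performance bounds for this estimator are no better in order than those for a single norm. We prove an oracle inequality with leading constant one over coefficient matrices of rank $r$ with $c$ nonzero entries. Its remainder is proportional to $c\log(e\phi rd/c)$, where $d=\max(h,k)$ and $\phi$ is a sparse eigenvalue of the dictionary. Only a restricted eigenvalue condition for a single task is required, so the dictionary may be larger than the sample. A matching lower bound shows that the estimator is minimax rate optimal on well-conditioned dictionaries, and that it attains the exact asymptotic risk $2c\log(rd/c)$ on nearly isometric ones. Each norm alone can lose a factor $\log d/\log\log d$. We also show that $\phi$ cannot be removed from the bound, and that $r$ and $c$ need not be known.
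\end{abstract}

\section{Introduction}

We consider the estimation of $k$ regression functions, observed with noise at $n$ common points, by linear combinations of $h$ basis functions. The attainable accuracy depends on the structure of the $h\times k$ coefficient matrix. We are interested in matrices that have rank at most $r$ and, at the same time, at most $c$ nonzero entries. Write $d=\max(h,k)$. In this introduction, errors are total squared errors in units of the noise variance.

Each structure is well understood separately. On well-conditioned dictionaries, trace norm regularization has error of order $rd$~\cite{NW,KLT}. Regularization by the $\ell_1$-norm has error of order $c\log(hk)$~\cite{BRT}, which better tuning reduces to $c\log(ehk/c)$~\cite{BLT}. For sparsity alone, the exact asymptotic risk $2c\log(hk/c)$ is known under orthogonal and Gaussian designs~\cite{SC}. Optimal rates are also known for low-rank matrices with few nonzero rows or columns, and are attained by non-convex methods~\cite{BSW,YMB}.

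Chen and Ye~\cite{CY} proposed to use the sum of the two norms, under the name sparse trace norm regularization. Their main result, Theorem~4.1, is an oracle inequality with leading constant $1+\epsilon$. It needs $n\ge h$, and its remainder is at least of order $r(n+k)$ for every $c\ge r$ (see Section~\ref{sec:bound}). Richard, Savalle and Vayatis~\cite{RSV} analyzed the same penalty for the identity design. They obtained leading constant one and a remainder that interpolates between $rd$ and $c\log d$. Ga\"iffas and Lecu\'e~\cite{GL} gave sharp inequalities for mixed penalties, with remainders that depend on the norms of the oracle. For noiseless recovery, Oymak et al.~\cite{OJFEH} showed that a combination of the norms needs as many measurements as the better single norm, up to logarithmic factors; see also~\cite{KSJ}. To our knowledge, the best available order of error for this family of estimators is thus $\min\{rd,\ c\log(ehk/c)\}$, which is reached by switching off one penalty.

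In this paper, we show that the estimator of~\cite{CY}, with a different choice of its two parameters, attains the order
\[
c\log(erd/c),\qquad r\le c\le rd,
\]
on well-conditioned dictionaries. This never exceeds the minimum above. It is smaller by a factor of order $\log d/\log\log d$ when $h=k$, $r\le\sqrt d$ and $c\approx rd/\log d$. We first derive a basic inequality that holds for every dictionary (Lemma~\ref{lem:basic}); we then state an assumption that concerns a single task and allows $n\ll h$; under it we prove a performance bound with leading constant one (Theorem~\ref{thm:oracle}). A lower bound shows that the rate is optimal (Theorem~\ref{thm:lower}), and that on nearly isometric dictionaries the constant is optimal too (Corollary~\ref{cor:exact}). Aggregation removes the need to know $r$ and $c$ (Proposition~\ref{prop:agg}). Two examples show that both norms are needed, and that some dependence on the correlations of the dictionary is unavoidable for this estimator.

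The gain comes from the way the noise is shared between the penalties. In~\cite{CY,RSV}, each penalty absorbs a fixed multiple of the noise. We clip the entries of the noise, let the $\ell_1$-norm absorb the clipped part, and leave a sparse matrix of small operator norm to the trace norm. Soft thresholding plays a similar role for the sparse group Lasso~\cite{CZZ}, and its effect on operator norms underlies covariance thresholding~\cite{DM}. Our main technical step is to bound this operator norm for an arbitrary correlated dictionary, at a threshold with the sharp leading constant (Lemma~\ref{lem:noise} of the supplemental material). We also use three known devices: the convexity argument for leading constant one~\cite{KLT}, the projection of the noise on the span of the active variables~\cite{DHL}, and the passage from probability $1/2$ to high probability by concentration~\cite{BLT,BT}.

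\medskip
\noindent{\bf Notation} For matrices, $\|\cdot\|_*$, $\|\cdot\|_2$ and $\|\cdot\|_F$ are the trace, operator and Frobenius norms, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ are entrywise norms, and $\circ$ is the entrywise product. The Euclidean norm of a vector is $\|\cdot\|$. We write $J(\Theta)$ for the support of $\Theta$, and $\Delta_J$ for $\Delta$ with its entries outside $J$ set to zero. The letter $g$ denotes an $\mathcal N(0,1)$ variable.

\section{Problem Formulation}

We use the model of~\cite{CY}. Let $x_1,\dots,x_n$ be fixed points, $f_1,\dots,f_k$ unknown functions, and $g_1,\dots,g_h$ known basis functions, with $h,k\ge2$. Put $\F=(f_j(x_i))\in\R^{n\times k}$, $\G=(g_j(x_i))\in\R^{n\times h}$ and $N=nk$. We observe
\[
Y=\F+W,
\]
where $W$ has independent $\mathcal N(0,\sigma^2)$ entries and $\sigma$ is known. The estimator is
\begin{equation}\label{eq:est}
\wT\in\arg\min_\Theta\Big(\frac1N\|\G\Theta-Y\|_F^2+\alpha\|\Theta\|_*+\beta\|\Theta\|_1\Big),
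\end{equation}
and performance is measured by $\Err(\Theta)=\|\G\Theta-\F\|_F^2/N$. We scale $\G$ so that its largest column norm is $1$; this only rescales $\Theta$, $\alpha$ and $\beta$.

Let $\M(r,c,q)$ be the set of $h\times k$ matrices with rank at most $r$, at most $c$ nonzero entries in total, and at most $q$ nonzero entries in each column. If $q\ge\min(c,h)$, the last constraint is void and we obtain the class of~\cite{CY}. Throughout, $q\ge1$, and $r,c$ are integers with
\[
1\le r\le\min(h,k),\qquad r\le c\le rd,\qquad m:=c/r\in[1,d].
\]
The condition $r\le c$ costs nothing, since the rank never exceeds the number of nonzero entries. For $c>rd$, sparsity no longer reduces the order $rd$ given by the rank alone, as Theorem~\ref{thm:lower} shows by monotonicity in $c$.

For $s\ge1$, define the sparse eigenvalue
\[
\phi(s)=\max\{\|\G x\|^2:\ \|x\|=1,\ x\text{ has at most $s$ nonzero entries}\}.
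\]
It is nondecreasing, and $1\le\phi(s)\le s$. For an integer $1\le s\le d$, let
\begin{equation}\label{eq:ab}
a_s=53\sqrt{\phi(s)(s+\log d)},\qquad
b_s=\sqrt{2\log\frac ds}+1+2\sqrt{\frac{\phi(s)\log d}{s}}.
\end{equation}
Given $\eta\in(0,1]$, we take the regularization parameters
\begin{equation}\label{eq:tuning}
\alpha=\frac{2\sigma a_s}{N},\qquad \beta=\frac{2\sigma(1+\eta)b_s}{N}.
\end{equation}
Apart from the first term of $b_s$, numerical constants are not optimized.

\section{Theoretical Analysis}

In this section, we prove the performance bound for Eq.~(\ref{eq:est}) and show that it is optimal. We use two standard facts about a standard Gaussian vector $\xi$~\cite{BLM}. For $x\ge0$:
\begin{itemize}
\item[(G1)] if $f$ is $\Lambda$-Lipschitz, then $\Pr(f(\xi)>\E f(\xi)+x)\le e^{-x^2/(2\Lambda^2)}$;
\item[(G2)] if $\K$ is closed and $\Pr(\xi\in\K)\ge1/2$, then $\Pr(\dist(\xi,\K)>x)\le\Pr(g>x)$.
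\end{itemize}

\subsection{Basic Properties of the Optimal Solution}

The following lemma needs no assumption on the dictionary. The linear operator $\mathcal S_0$, which depends on $\Theta$, is defined in Lemma~\ref{lem:trace} of the supplemental material.

\begin{lem}\label{lem:basic}
Take $\alpha,\beta$ as in Eq.~(\ref{eq:tuning}), and write $a=a_s$, $b=b_s$. Fix $\Theta\in\R^{h\times k}$, let $J=J(\Theta)$, and define
\[
H(\Delta)=2a\|\mathcal S_0(\Delta)\|_*+(1+\eta)b\|\Delta_J\|_1-\eta b\|\Delta_{J^c}\|_1 .
\]
There is a random variable $D\ge0$ with
\begin{equation}\label{eq:D}
\E D^2\le|J|+1,\qquad \Pr\big(D>\sqrt{|J|+1}+\sqrt{2t}\big)\le e^{-t}\quad(t>0),
\end{equation}
such that $\Delta=\wT-\Theta$ satisfies
\begin{equation}\label{eq:basic}
\|\G\wT-\F\|_F^2+\|\G\Delta\|_F^2\le\|\G\Theta-\F\|_F^2+2\sigma D\|\G\Delta\|_F+2\sigma H(\Delta).
\end{equation}
\end{lem}

\begin{proof}
Let $\xi=W/\sigma$, and let $\Pi$ be the orthogonal projection onto the space $\mathcal V=\{\G B:\ B=B_J\}$, whose dimension is at most $|J|$. Define the closed set
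\[
\K=\big\{\Xi\in\mathcal V^\perp:\ \G^T\Xi=A+B\text{ with }\|A\|_2\le a,\ \|B\|_\infty\le b,\ B_J=0\big\},
\]
and let $D=\dist(\xi,\K)$ in the Frobenius norm.

The map $\Pi$ acts on the $j$-th column as the projection $\Pi_j$ onto the span of the columns of $\G$ with indices $\{i:(i,j)\in J\}$. Hence $Z=\G^T(\xi-\Pi\xi)$ satisfies $Z_J=0$. Its columns are independent centered Gaussian vectors with covariances $\G^T(I-\Pi_j)\G\preceq\G^T\G$. Let $\psi_b(z)=\operatorname{sgn}(z)(|z|-b)_+$ act entrywise, and put $A=\psi_b(Z)$ and $B=Z-A$. Then $\|B\|_\infty\le b$ and $B_J=0$. By Lemma~\ref{lem:noise} of the supplemental material, $\|A\|_2\le a$ with probability at least $1/2$.

Thus $\xi-\Pi\xi$, a standard Gaussian vector of $\mathcal V^\perp$, lies in $\K$ with probability at least $1/2$. By (G2),
\[
\E D^2=\E\|\Pi\xi\|_F^2+\E\dist(\xi-\Pi\xi,\K)^2\le|J|+\tfrac12 .
\]
Since $D$ is a $1$-Lipschitz function of $\xi$, (G1) gives Eq.~(\ref{eq:D}). Comparing $\xi$ with a nearest point of $\K$ gives, for every $\Delta$,
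\begin{equation}\label{eq:split}
\langle\xi,\G\Delta\rangle\le D\|\G\Delta\|_F+a\|\Delta\|_*+b\|\Delta_{J^c}\|_1 .
\end{equation}

Now let $\Delta=\wT-\Theta$ and $\pen=a\|\cdot\|_*+(1+\eta)b\|\cdot\|_1$. The optimality condition for Eq.~(\ref{eq:est}) is $\G^T(Y-\G\wT)\in\sigma\,\partial\pen(\wT)$. Therefore
\[
\langle\G\wT-\F,\G\Delta\rangle\le\sigma\big(\langle\xi,\G\Delta\rangle+\pen(\Theta)-\pen(\wT)\big).
\]
Twice the left side equals $\|\G\wT-\F\|_F^2+\|\G\Delta\|_F^2-\|\G\Theta-\F\|_F^2$. On the right side we use Eq.~(\ref{eq:split}) and
\[
\|\Theta\|_1-\|\wT\|_1\le\|\Delta_J\|_1-\|\Delta_{J^c}\|_1,\qquad
\|\Delta\|_*+\|\Theta\|_*-\|\wT\|_*\le2\|\mathcal S_0(\Delta)\|_* ,
\]
where the last inequality comes from Lemma~\ref{lem:trace}. This gives Eq.~(\ref{eq:basic}).
\end{proof}

\subsection{Main Assumption}

For $u\ge1$, let
\[
\kappa(u)=\min\{\|\G x\|:\ x\in\R^h,\ \|x\|=1,\ \|x\|_1\le\sqrt u\}.
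\]
This function is nonincreasing and at most $1$.

\begin{assumption}\label{assump}
We have $\kappa:=\kappa(u)>0$ for $u=215^2\max(m,q)/\eta^2$.
\end{assumption}

This is the strong restricted eigenvalue condition of~\cite{BLT} for one regression problem. It involves no matrix cone. Its order is governed by $c/r$ and by the sparsity $q$ of one task, and both can be far smaller than $c$.

Assumption~\ref{assump} is implied by Assumption~4.1 of~\cite{CY}. Indeed, the latter requires $\|\G\Delta\|_F/\|\Delta_{J(\Theta)}\|_1$ to be bounded away from zero, with no cone constraint. If $\G x=0$ and $x_i\ne0$, it fails at $\Delta=xe_1^T$, $\Theta=e_ie_1^T$. So it forces $\G$ to have full column rank, and then $\kappa(u)>0$ for all $u$.

\subsection{Performance Bound}\label{sec:bound}

We now state the main result. The functions $f_j$ are arbitrary; they need not lie in the span of the dictionary.

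\begin{thm}\label{thm:oracle}
Let $\eta\in(0,1]$ and let Assumption~\ref{assump} hold. Put
\[
\phi=\phi(m),\qquad L=\log\frac{e\phi rd}{c},\qquad \omega=\min\Big(1,\frac{\phi^2}{m}\Big),
\]
\[
\rho=\frac{(1+\eta)\sqrt c}{\kappa}\Big(\sqrt{2L}+310\big(1+\sqrt{\omega L}\big)\Big).
\]
Take $\alpha,\beta$ as in Eq.~(\ref{eq:tuning}), with any integer $s\in[m/(2\phi),\,m/\phi]$. Then for every $\F$ and $t>0$, with probability at least $1-e^{-t}$,
\begin{equation}\label{eq:oracle}
\Err(\wT)\le\inf_{\Theta\in\M(r,c,q)}\Err(\Theta)+\frac{\sigma^2}{N}\big(\rho+\sqrt{2t}\big)^2 .
\end{equation}
Moreover, with an absolute constant $C$,
\begin{equation}\label{eq:oracleE}
\E\Err(\wT)-\inf_{\Theta\in\M(r,c,q)}\Err(\Theta)\le\frac{\sigma^2\rho^2}{N}\le\frac{C\sigma^2}{\kappa^2N}\,c\log\frac{e\phi rd}{c}.
\end{equation}
\end{thm}

\begin{proof}
Since $1\le m/\phi\le d$, an admissible $s$ exists, and it can be taken to be a power of two. Write $a=a_s$ and $b=b_s$.

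\emph{Step 1: size of the parameters.} We have $s\phi(s)\le m$, $\log(d/s)\le L$ and $\log\phi(s)\le L$. The number $y=s/\phi(s)$ satisfies $1/y\le\min(1,2\phi^2/m)\le2\omega$. Also
\[
\log d=\log(d/s)+\log\phi(s)+\log y\le2L+y .
\]
It follows that $(\log d)/s\le\phi(s)(\log d)/s\le1+4\omega L$. From Eq.~(\ref{eq:ab}) we have $a^2\le53^2m(1+(\log d)/s)$ and $b^2\ge1+(\log d)/s$. Consequently $a\le53\sqrt m\,b$, and
\begin{equation}\label{eq:size}
b\le\sqrt{2L}+3+4\sqrt{\omega L},\qquad
a\sqrt{8r}\le\sqrt c\,\big(212+300\sqrt{\omega L}\big).
\end{equation}
Let $\mu=\big((1+\eta)b\sqrt c+a\sqrt{8r}\big)/\kappa$. As $\kappa\le1$, Eq.~(\ref{eq:size}) gives
\begin{equation}\label{eq:mu}
\mu+\sqrt{c+1}\le\rho .
\end{equation}

\emph{Step 2: reduction to a single task.} Fix $\Theta\in\M(r,c,q)$. We claim that
\begin{equation}\label{eq:H}
H(\Delta)\le\mu\|\G\Delta\|_F\qquad\text{for all }\Delta\in\R^{h\times k}.
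\end{equation}
Call a column $x$ of $\Delta$ spread if $\|x\|_1>\sqrt u\|x\|$. Write $\Delta=\Delta'+\sum_j\Delta^{(j)}$, where $\Delta'$ keeps the columns that are not spread and each $\Delta^{(j)}$ keeps one spread column. The $\ell_1$ terms of $H$ are additive over this decomposition, and the trace norm term is subadditive. Hence $H(\Delta)\le H(\Delta')+\sum_jH(\Delta^{(j)})$.

Let $x$ be the nonzero column of $\Delta^{(j)}$. Lemma~\ref{lem:trace} gives $\|\mathcal S_0(\Delta^{(j)})\|_*\le2\|x\|$, and we have $\|\Delta^{(j)}_J\|_1\le\sqrt q\|x\|$. Therefore
\begin{align*}
H(\Delta^{(j)})&\le4a\|x\|+(1+2\eta)b\sqrt q\|x\|-\eta b\|x\|_1\\
&\le b\|x\|\big(212\sqrt m+3\sqrt q-\eta\sqrt u\big)\le0 .
\end{align*}
For the remaining part, Lemma~\ref{lem:trace} and the Cauchy--Schwarz inequality give $H(\Delta')\le\mu\kappa\|\Delta'\|_F$. Applying the definition of $\kappa$ to each column gives $\kappa\|\Delta'\|_F\le\|\G\Delta'\|_F\le\|\G\Delta\|_F$. This proves Eq.~(\ref{eq:H}).

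\emph{Step 3: conclusion.} Substitute Eq.~(\ref{eq:H}) into Eq.~(\ref{eq:basic}), and use $2vw-w^2\le v^2$ with $w=\|\G\Delta\|_F$. We obtain
\[
\Err(\wT)\le\Err(\Theta)+\sigma^2(\mu+D)^2/N .
\]
By Eqs.~(\ref{eq:D}) and~(\ref{eq:mu}), $\E(\mu+D)^2\le\rho^2$, and $\mu+D\le\rho+\sqrt{2t}$ with probability at least $1-e^{-t}$. This proves both bounds with a fixed $\Theta$ in place of the infimum.

Take a deterministic sequence of matrices $\Theta$ along which $\Err(\Theta)$ decreases to the infimum. The events $\{\Err(\wT)\le\Err(\Theta)+\sigma^2(\rho+\sqrt{2t})^2/N\}$ decrease, so both bounds pass to the limit. The last inequality in Eq.~(\ref{eq:oracleE}) follows from $\omega\le1\le L$.
\end{proof}

For comparison, the bound of~\cite{CY}, after optimization over $\alpha$ and $\beta$, has leading constant $1+\epsilon$ and remainder at least
\[
\frac{\sigma^2\|\G\|_2^2\,(n+k)}{N^2(\kappa_1^2+\kappa_2^2)} .
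\]
There $\sqrt N\kappa_1$ and $\sqrt N\kappa_2$ are the minima of $\|\G\Delta\|_F/\|\mathcal S_0(\Delta)\|_*$ and $\|\G\Delta\|_F/\|\Delta_{J(\Theta)}\|_1$. The choice $\Delta=\Theta=\sum_{i\le r}e_ie_i^T$ shows that $N\kappa_1^2$ and $N\kappa_2^2$ are at most $1/r$. That remainder is therefore at least $\sigma^2r(n+k)/(2N)\ge\sigma^2rd/(2N)$ on every dictionary to which it applies.

\subsection{Lower Bound}

We next bound from below the minimax risk in the well-specified model $\F=\G\Theta$,
\[
\mathcal R^*=\inf_{\widehat\F}\ \sup_{\Theta\in\M(r,c,q)}\frac1N\E\|\widehat\F-\G\Theta\|_F^2 ,
\]
where the infimum is over all estimators.

\begin{thm}\label{thm:lower}
Let $c\le rd/2$ and $q\ge4m$. Put $K=\lfloor rd/c\rfloor$ and $\lambda=\sqrt{2\log K}$. For every dictionary and every $0<\tau<\lambda$,
\[
\mathcal R^*\ge\kappa(8m)^2\,\frac{\sigma^2c\tau^2}{N}\Big(1-e^{-(\lambda-\tau)^2/2}\Big).
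\]
In particular, $\mathcal R^*\ge\kappa(8m)^2\sigma^2c\log K/(13N)$.
\end{thm}

\begin{proof}
Consider the first $r$ columns if $h=d$, and the first $r$ rows otherwise. This block has $rd$ cells, and every matrix supported on it has rank at most $r$. List its cells column by column, and cut the first $cK$ of them into $c$ consecutive groups of size $K$. Since $K\ge d/(2m)$, each column meets at most $d/K+2\le4m$ groups.

Draw $\Theta$ and $\Theta'$ as in Lemma~\ref{lem:bayes} of the supplemental material, using these groups. Both lie in $\M(r,c,q)$. Each column of $\Theta-\Theta'$ has at most $8m$ nonzero entries, so $\|\G(\Theta-\Theta')\|_F\ge\kappa(8m)\|\Theta-\Theta'\|_F$. Lemma~\ref{lem:bayes} now gives the first claim. For the second, take $\tau=\lambda/2$ and use $K\ge2$ and $(1-2^{-1/4})/2>1/13$.
\end{proof}

In this range, Eq.~(\ref{eq:oracleE}) therefore has the optimal order whenever $\phi$ and $1/\kappa$ are bounded. On nearly isometric dictionaries the constants agree as well.

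\begin{cor}\label{cor:exact}
Consider a sequence of problems with $c/r\to\infty$, $rd/c\to\infty$ and $q\ge4m$. Suppose that $\phi(m)$ is bounded, and that $\kappa(u)\to1$ for some $u$ with $u/q\to\infty$. Then
\[
\mathcal R^*=(2+o(1))\,\frac{\sigma^2c}{N}\log\frac{rd}{c}.
\]
With $\eta=215\sqrt{q/u}$, the remainder $\sigma^2\rho^2/N$ of Theorem~\ref{thm:oracle} equals $(1+o(1))\mathcal R^*$. In particular, $\wT$ is asymptotically minimax.
\end{cor}

\begin{proof}
We have $\eta\to0$, $\kappa\to1$, $\omega\to0$ and $L=\log(rd/c)+O(1)\to\infty$. Hence $\rho^2=(2+o(1))c\log(rd/c)$. For the lower bound, take $\tau=\lambda-\sqrt\lambda$ in Theorem~\ref{thm:lower}, and note that eventually $\kappa(8m)\ge\kappa(u)$.
\end{proof}

The conditions on the dictionary hold for every $q$ if $\G$ has orthonormal columns. They also hold, with probability tending to one, for a rescaled standard Gaussian matrix when $q\le h$ and $q\log(eh/q)=o(n)$. Indeed, for $u\ge q$ the set defining $\kappa(u)$ has Gaussian width $O(\sqrt{u\log(eh/q)})$. This is $o(\sqrt n)$ if $u/q\to\infty$ slowly enough, and then $\|\G x\|\to1$ uniformly on that set~\cite[Chapter~9]{V}. The exact constant is thus attained in cases where $n$ is much smaller than both $h$ and $c$.

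\subsection{Aggregation}

The parameters in Eq.~(\ref{eq:tuning}) depend on $r$ and $c$ only through $s$, and aggregation over $s$ removes this dependence. Aggregation over supports shows that, if computation is ignored, the same rate is attainable with no condition on the dictionary.

\begin{prop}\label{prop:agg}
(i) Fix $\epsilon>0$ and $\eta\in(0,1]$. There is a randomized estimator $\widetilde\Theta$, which is a convex combination of $\lfloor\log_2d\rfloor+1$ solutions of programs of the form~(\ref{eq:est}) and does not use $r,c,q$, such that
\[
\E\Err(\widetilde\Theta)\le\inf_{\Theta\in\M(r,c,q)}\Err(\Theta)+\frac{\sigma^2}{N}\Big((1+\epsilon)\rho^2+8(1+1/\epsilon)L\Big)
\]
for all $\F$ and all $(r,c,q)$ that satisfy Assumption~\ref{assump}.

(ii) For every dictionary and all $r,c$, there is a randomized estimator $\widetilde\Theta$ such that, for all $\F$,
\[
\E\Err(\widetilde\Theta)\le\inf_{\Theta\in\M(r,c,h)}\Err(\Theta)+\frac{30\sigma^2c}{N}\log\frac{erd}{c}.
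\]
\end{prop}

\begin{proof}
We use the sample cloning device of~\cite{Nem}. Let $W'$ be an independent copy of $W$, and put $Y'=Y+\sqrt\epsilon\,W'$ and $Y''=Y-W'/\sqrt\epsilon$. These are independent observations of $\F$, with noise variances $(1+\epsilon)\sigma^2$ and $(1+1/\epsilon)\sigma^2$. We build candidates from $Y'$. Conditionally on $Y'$, we combine their fitted values using $Y''$ and Lemma~\ref{lem:agg} of the supplemental material.

(i) For each power of two $s\le d$, solve Eq.~(\ref{eq:est}) on $Y'$, with $\sigma\sqrt{1+\epsilon}$ in place of $\sigma$ in Eq.~(\ref{eq:tuning}). Give this candidate the weight $\pi_s=s/(2d)$; the weights sum to at most $1$. One of these $s$ is admissible in Theorem~\ref{thm:oracle}, and it satisfies $\log(1/\pi_s)\le\log(4\phi d/m)\le2L$. The claim follows from Eq.~(\ref{eq:oracleE}) and Lemma~\ref{lem:agg}.

(ii) We count the supports of matrices in $\M(r,c,h)$ by the method of R\'onyai, Babai and Ganapathy~\cite{RBG}. To each such support $J$, attach the polynomial $p_J(U,V)=\prod_{(i,j)\in J}(UV^T)_{ij}$ in $U\in\R^{h\times r}$ and $V\in\R^{k\times r}$. At a factorization of a matrix with support $J'$, this polynomial is nonzero exactly when $J\subseteq J'$. By triangularity, the $p_J$ are linearly independent. They have degree at most $2c$ in at most $2rd$ variables, so their number is at most
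\[
\binom{2rd+2c}{2c}\le(2erd/c)^{2c}.
\]
Take $\epsilon=1$ and uniform weights. As candidates, take the least squares fits to $Y'$ on these supports. The fit on $J$ has expected error at most $\Err(\Theta)+2\sigma^2c/N$ for every $\Theta$ supported on $J$. It remains to note that $2c+16c\log(2erd/c)\le30c\log(erd/c)$.
\end{proof}

\section{Examples}

In this section, we compare the composite penalty with each single norm, and we examine the role of $\phi$. In both examples, $h=k=d\to\infty$, $\sigma=1$, $r=1$ and $c=\lfloor d/\log d\rfloor$.

\medskip
\noindent{\bf Comparison with a Single Norm} Call an estimator \emph{permutation equivariant} if it commutes with all permutations of the $d^2$ entries. An example is $\ell_1$-norm regularization with $\G=I$, tuned by any function of the unordered entries of $Y$. Call it \emph{rotation equivariant} if it commutes with left multiplication by orthogonal matrices. An example is trace norm regularization with $\G=I$, tuned by any function of the singular values of $Y$. Both classes fail at the same matrix.

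\begin{prop}\label{prop:sep}
Let $\G=I_d$. Let $\F=\Theta^\circ$ have $c$ entries equal to $\tau=\sqrt{\log d}$ in its first column, and zeros elsewhere. For large $d$, every permutation equivariant estimator and every rotation equivariant estimator $\widetilde\Theta$ satisfies $\E\|\widetilde\Theta-\Theta^\circ\|_F^2\ge d/7$. The estimator of Corollary~\ref{cor:exact} satisfies
\[
\E\|\wT-\Theta^\circ\|_F^2\le(2+o(1))\,\frac{d\log\log d}{\log d}.
\]
\end{prop}

\begin{proof}
The last claim is Corollary~\ref{cor:exact} with $q=4c$.

A permutation equivariant estimator has the same risk at all matrices with $c$ entries equal to $\tau$ and zeros elsewhere. Apply Lemma~\ref{lem:bayes} with the first $c$ columns as groups, so that $K=d$. Since $\sqrt{2\log d}-\tau\to\infty$, the risk is at least $(1-o(1))c\tau^2=(1-o(1))d$.

A rotation equivariant estimator has the same risk at $\Theta^\circ$ as at any matrix whose first column has entries $\pm\nu$ and whose other columns vanish, where $\nu^2=c\tau^2/d\le1$. Draw the $d$ signs independently and uniformly. Any estimator misses each sign with probability at least $\Pr(g>\nu)>0.15$, and each miss costs at least $\nu^2$. The risk is thus at least $0.15\,c\tau^2\ge d/7$ for large $d$.
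\end{proof}

\noindent{\bf Correlated Dictionaries} The bound for the $\ell_1$-norm alone in~\cite{BLT} involves no upper sparse eigenvalue. The next example shows that $\phi$ cannot be deleted from Eq.~(\ref{eq:oracleE}), even when $\kappa$ is bounded below. Its proof follows the two mechanisms that Bellec~\cite{B} calls the large signal bias and the noise barrier.

Let $d=\ell^2$. Let the rows of $U\in\R^{\ell\times d}$ be the indicator vectors of a partition of $\{1,\dots,d\}$ into $\ell$ blocks of size $\ell$, and set
\[
\G=\frac1{\sqrt2}\begin{bmatrix}I_d\\ U\end{bmatrix}.
\]
The columns have unit norm, $\kappa(u)^2\ge1/2$ for all $u$, and $\phi=(1+\ell)/2$ for large $d$.

\begin{prop}\label{prop:phi}
For this dictionary, all large $d$, and all deterministic $\alpha,\beta\ge0$, the estimator~(\ref{eq:est}) in the model $\F=\G\Theta$ satisfies
\[
\sup_{\Theta\in\M(1,c,1)}\E\|\G(\wT-\Theta)\|_F^2\ge d/8 .
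\]
\end{prop}

\begin{proof}
Suppose that the supremum is at most $\delta^2:=d/8$. Put $a=N\alpha/2$, $b=N\beta/2$, $\pen=a\|\cdot\|_*+b\|\cdot\|_1$ and $R=Y-\G\wT$. By optimality,
\begin{equation}\label{eq:kkt}
\langle R,\G\Delta\rangle\le\pen(\Delta)\ \text{ for all }\Delta,\quad\text{with equality at }\Delta=\wT .
\end{equation}

First let $\Theta$ have $c$ entries equal to $T>0$ in its first row and zeros elsewhere, and let $\Delta=\wT-\Theta$. By Eq.~(\ref{eq:kkt}),
\[
T(a\sqrt c+bc)=\pen(\Theta)\le\pen(\wT)+\pen(\Delta)\le\langle R,\G\Theta\rangle+2\pen(\Delta).
\]
Since $R=W-\G\Delta$, we have $\E\langle R,\G\Theta\rangle\le\delta T\sqrt c$. Since $\E\|\Delta\|_F^2\le2\delta^2$, the quantity $\E\pen(\Delta)$ is bounded uniformly in $T$. Letting $T\to\infty$ gives $a+b\sqrt c\le\delta$. In particular, $b^2\le(1/8+o(1))\log d$.

Now let $\Theta=0$. Split $W$ into its first $d$ rows $W_1$ and its last $\ell$ rows $W_2$. Let $B$ equal $\operatorname{sgn}(W_2)$ where $|W_2|>\sqrt2(b+1)$, and zero elsewhere. Then
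\[
v:=\E\|B\|_F^2=\ell d\,\Pr\big(|g|>\sqrt2(b+1)\big)\ge d^{11/8-o(1)} .
\]
The matrix $\Delta=U^TB/\ell$ has rank at most $\ell$, and satisfies $U\Delta=B$ and $\|\Delta\|_F^2=\|B\|_F^2/\ell$. Therefore
\[
\|\Delta\|_*\le\|B\|_F,\qquad\|\Delta\|_1=\|B\|_F^2,\qquad\|\G\Delta\|_F\le\|B\|_F .
\]
As $\Delta$ is independent of $W_1$, we have $\E\langle W,\G\Delta\rangle\ge(b+1)v$. On the other hand, $W=R+\G\wT$, so Eq.~(\ref{eq:kkt}) gives $\E\langle W,\G\Delta\rangle\le a\sqrt v+bv+\delta\sqrt v$. Hence $v\le(a+\delta)^2\le d/2$, a contradiction for large $d$.
\end{proof}

Here $c\log(e\phi rd/c)$ has order $d$, so Theorem~\ref{thm:oracle} gives the true order of the worst-case risk of Eq.~(\ref{eq:est}) under the best deterministic tuning. By Proposition~\ref{prop:agg}(ii), this is not the minimax order on this dictionary.

\section{Conclusion}

We have proved a sharp oracle inequality for sparse trace norm regularization on a fixed dictionary, under a restricted eigenvalue condition for a single task. On well-conditioned dictionaries, its remainder has the minimax order $c\log(erd/c)$, which neither norm attains alone. On nearly isometric dictionaries, it also has the minimax constant. These statements concern the worst case over matrices of given rank and entrywise sparsity; smaller classes, such as matrices supported on a small square block, admit faster rates~\cite{YMB}. We leave open the exact constant when $c/r$ or $rd/c$ stays bounded, and the case of an unknown noise level.

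\newpage

\begin{center}
\bf\Large Minimax Optimality of Sparse Trace Norm Regularization: Supplemental Material
\end{center}

\section*{A. Bound on Trace Norm}

The following decomposition goes back to~\cite{RFP}. The last inequality is Corollary~1 of~\cite{CY}.

\begin{appendLemma}\label{lem:trace}
Let $\Theta$ have rank at most $r$. Let $P$ and $Q$ project onto the orthogonal complements of its column space and row space, and put $\mathcal S_0(\Delta)=\Delta-P\Delta Q$. Then
\[
\|\mathcal S_0(\Delta)\|_*\le\min\big(\sqrt{2r}\|\Delta\|_F,\ 2\|\Delta\|_*\big),
\]
\[
\|\Delta\|_*+\|\Theta\|_*-\|\Theta+\Delta\|_*\le2\|\mathcal S_0(\Delta)\|_* .
\]
\end{appendLemma}

\begin{proof}
The map $\mathcal S_0$ is an orthogonal projection, and $\mathcal S_0(\Delta)=(I-P)\Delta+P\Delta(I-Q)$ has rank at most $2r$. Together with $\|P\Delta Q\|_*\le\|\Delta\|_*$, this gives the first line. The matrices $\Theta$ and $P\Delta Q$ have orthogonal row spaces and orthogonal column spaces, so their trace norms add. Hence
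\[
\|\Theta+\Delta\|_*\ge\|\Theta\|_*+\|P\Delta Q\|_*-\|\mathcal S_0(\Delta)\|_*\ge\|\Theta\|_*+\|\Delta\|_*-2\|\mathcal S_0(\Delta)\|_* .\qedhere
\]
\end{proof}

\section*{B. Concentration Inequality}

We use Theorem~3.1 of Bandeira and van Handel~\cite{BvH}, with $\varepsilon=1/2$, in the following form. Let $M\in\{0,1\}^{h\times k}$ be fixed, with row sums at most $R_1$ and column sums at most $R_2$. If $\Gamma$ has independent $\mathcal N(0,1)$ entries, then
\begin{equation}\label{eq:bvh}
\E\|M\circ\Gamma\|_2\le\tfrac32\big(\sqrt{R_1}+\sqrt{R_2}\big)+12\sqrt{\log d}.
\end{equation}
The next lemma concerns a thresholded matrix whose entries may be dependent within each column.

\begin{appendLemma}\label{lem:noise}
Let $Z\in\R^{h\times k}$ have independent columns with laws $\mathcal N(0,\Sigma_j)$, where $\Sigma_j\preceq\G^T\G$. For every integer $1\le s\le d$,
\[
\E\|\psi_{b_s}(Z)\|_2\le a_s/2,\qquad\text{and hence}\qquad\Pr\big(\|\psi_{b_s}(Z)\|_2\le a_s\big)\ge1/2 .
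\]
\end{appendLemma}

\begin{proof}
Write $b=b_s$ and $\lambda=\sqrt{2\log(d/s)}$. Every entry of $Z$ has variance at most $1$. From $e^{-(x+\lambda)^2/2}\le e^{-\lambda^2/2}e^{-x^2/2}$ for $x\ge0$, we get
\begin{equation}\label{eq:tail}
\Pr(|Z_{ij}|>\lambda)\le s/d,\qquad\E\,\psi_\lambda(Z_{ij})^2\le s/d .
\end{equation}
Let $M=M(Z)$ be the matrix with entries $\mathbf 1\{|Z_{ij}|>b\}$, and let $Z'$ be an independent copy of $Z$.

\emph{Step 1: decoupling.} We use the rotation argument of Maurey and Pisier~\cite{P}. Put $Z_\theta=Z\sin\theta+Z'\cos\theta$ and $\dot Z_\theta=Z\cos\theta-Z'\sin\theta$. For each $\theta$, the pair $(Z_\theta,\dot Z_\theta)$ has the law of $(Z,Z')$. The function $\psi_b$ is Lipschitz, and each entry of $Z_\theta$ equals $\pm b$ for only finitely many $\theta\in[0,\pi/2]$. Therefore
\[
\psi_b(Z)-\psi_b(Z')=\int_0^{\pi/2}M(Z_\theta)\circ\dot Z_\theta\,d\theta .
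\]
By symmetry, $\E\psi_b(Z')=0$. Jensen's inequality then gives
\begin{equation}\label{eq:decouple}
\E\|\psi_b(Z)\|_2\le\E\|\psi_b(Z)-\psi_b(Z')\|_2\le\frac\pi2\,\E\|M\circ Z'\|_2 .
\end{equation}

\emph{Step 2: column sums of $M$.} Represent the $j$-th column of $Z$ as $z=\Sigma_j^{1/2}\xi$, with $\xi$ standard Gaussian, and let
\[
f(\xi)=\max_{|S|\le s}\|(\psi_\lambda(z))_S\| .
\]
Principal submatrices of $\Sigma_j$ of size at most $s$ have norm at most $\phi(s)$, and $\psi_\lambda$ is $1$-Lipschitz. So $f$ is $\sqrt{\phi(s)}$-Lipschitz. By Eq.~(\ref{eq:tail}), $\E f\le\sqrt{hs/d}\le\sqrt s$. If more than $s$ entries of $z$ exceed $b$ in absolute value, then
\[
f(\xi)>(b-\lambda)\sqrt s=\sqrt s+2\sqrt{\phi(s)\log d}.
\]
By (G1), this has probability at most $d^{-2}$. Hence the event $\mathcal A$ that all column sums of $M$ are at most $s$ satisfies $\Pr(\mathcal A^c)\le1/d$.

\emph{Step 3: row sums of $M$.} Each row sum is a sum of independent Bernoulli variables, and its mean is at most $ks/d\le s$. Its exponential therefore has mean at most $e^{(e-1)s}$. The largest row sum $R_1$ thus satisfies
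\[
\E R_1\le\log\E e^{R_1}\le2s+\log d .
\]

\emph{Step 4: comparison with independent entries.} Condition on $Z$, and suppose that $\mathcal A$ holds. Let $D_j$ be the diagonal matrix formed from the $j$-th column of $M$. The columns of $M\circ Z'$ are independent and Gaussian, with covariances $D_j\Sigma_jD_j\preceq\phi(s)D_j$. So $\sqrt{\phi(s)}\,M\circ\Gamma$ has the law of $M\circ Z'$ plus an independent centered Gaussian matrix. By Jensen's inequality and Eq.~(\ref{eq:bvh}),
\[
\E\big[\|M\circ Z'\|_2\mid Z\big]\le\sqrt{\phi(s)}\Big(\tfrac32\sqrt{R_1}+\tfrac32\sqrt s+12\sqrt{\log d}\Big)\qquad\text{on }\mathcal A .
\]
On $\mathcal A^c$, the left side is at most $\E\|Z'\|_F\le d$. Steps 2 and 3 now give
\begin{align*}
\E\|M\circ Z'\|_2&\le1+\sqrt{\phi(s)}\Big(\tfrac32\sqrt{2s+\log d}+\tfrac32\sqrt s+12\sqrt{\log d}\Big)\\
&\le16.7\sqrt{\phi(s)(s+\log d)} .
\end{align*}
Since $16.7\pi<53$, Eq.~(\ref{eq:decouple}) proves the first claim. The second follows from Markov's inequality.
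\end{proof}

\section*{C. Bound on Bayes Risk}

Priors with one spike in each block are standard in sparse estimation; see, for example,~\cite{SC}. The version below holds for every dictionary.

\begin{appendLemma}\label{lem:bayes}
Fix $c$ disjoint groups of $K\ge2$ cells of an $h\times k$ matrix, and let $0<\tau<\lambda=\sqrt{2\log K}$. Choose one cell in each group, independently and uniformly. Let $\Theta$ equal $\sigma\tau$ on the chosen cells and zero elsewhere, and let $Y=\G\Theta+W$. Given $Y$, let $\Theta'$ be an independent draw from the posterior law of $\Theta$. Then every estimator $\widehat\F$ satisfies
\[
\E\|\widehat\F-\G\Theta\|_F^2\ge\tfrac12\E\|\G(\Theta-\Theta')\|_F^2 .
\]
Moreover,
\[
\tfrac12\E\|\Theta-\Theta'\|_F^2\ge\sigma^2c\tau^2\Big(1-e^{-(\lambda-\tau)^2/2}\Big).
\]
\end{appendLemma}

\begin{proof}
The right side of the first inequality is the risk of the posterior mean of $\G\Theta$, which minimizes the left side.

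For the second, fix a group, and let $I$ and $I'$ be its chosen cells in $\Theta$ and $\Theta'$. The group contributes $2\sigma^2\tau^2\mathbf 1\{I\ne I'\}$ to $\|\Theta-\Theta'\|_F^2$. Put $T_i(Y)=\Pr(I'=i\mid Y)$, so that $\sum_iT_i=1$. Condition on the cells chosen for $\Theta$ in the other groups. Let $P_i$ be the law of $Y$ when $I=i$, and $P_0$ its law when this group is left empty.

The means of $P_i$ and $P_0$ are at distance at most $\sigma\tau$. So for $p>1$ we have $\E_0(dP_i/dP_0)^p\le e^{p(p-1)\tau^2/2}$. H\"older's inequality, the bounds $0\le T_i\le1$, and concavity give
\[
\frac1K\sum_i\E_iT_i\le e^{(p-1)\tau^2/2}\,\frac1K\sum_i(\E_0T_i)^{1-1/p}\le e^{(p-1)\tau^2/2}K^{-(1-1/p)} .
\]
The left side is the conditional probability that $I=I'$. For $p=\lambda/\tau$, the right side equals $e^{-(\lambda-\tau)^2/2}$. Summing over the groups finishes the proof.
\end{proof}

\section*{D. Aggregation Inequality}

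The next lemma is the $Q$-aggregation bound of Dai, Rigollet and Zhang~\cite{DRZ}. We include a short proof of the form that we need.

\begin{appendLemma}\label{lem:agg}
Let $Y''=\F+\nu\Xi$, where $\Xi$ has independent $\mathcal N(0,1)$ entries. Let $F_j$ be finitely many fixed matrices, with weights $\pi_j>0$ such that $\sum_j\pi_j\le1$. Put $p_j=4\nu^2\log(1/\pi_j)$ and $F_w=\sum_jw_jF_j$. If $\hat w$ minimizes
\[
Q(w)=\|Y''-F_w\|_F^2+\frac12\sum_jw_j\|F_j-F_w\|_F^2+\sum_jw_jp_j
\]
over the probability simplex, then $\E\|F_{\hat w}-\F\|_F^2\le\min_l\big(\|F_l-\F\|_F^2+p_l\big)$.
\end{appendLemma}

\begin{proof}
Fix $l$. On the simplex, $Q(w)$ is $\frac12\|F_w\|_F^2$ plus an affine function. Hence $Q(e_l)\ge Q(\hat w)+\frac12\|F_l-F_{\hat w}\|_F^2$. We also have
\[
\sum_j\hat w_j\|F_j-F_{\hat w}\|_F^2+\|F_l-F_{\hat w}\|_F^2=\sum_j\hat w_j\|F_j-F_l\|_F^2 .
\]
Together these give $\|F_{\hat w}-\F\|_F^2\le\|F_l-\F\|_F^2+p_l+\max_jT_j$, where
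\[
T_j=2\nu\langle\Xi,F_j-F_l\rangle-\tfrac12\|F_j-F_l\|_F^2-p_j .
\]
Since $\E\exp(T_j/(4\nu^2))=\pi_j$, Jensen's inequality gives $\E\max_jT_j\le4\nu^2\log\sum_j\pi_j\le0$.
\end{proof}

\end{document}
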